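# Regression Slopes Subject to a Monotonicity Constraint: An Explicit Admissible Improvement on Thresholding in the Normal Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bagging a slope estimator that is thresholded at a known lower bound reduces its asymptotic mean squared error away from the bound, but increases it near the bound. We give a closed-form estimator that improves on thresholding at every nonnegative value of the local drift. It requires only an asymptotically centered normal slope estimator and a consistent standard error. Its limit is an admissible estimator of a nonnegative normal mean that dominates the maximum likelihood estimator under squared error loss with known variance. To our knowledge it is the first explicit rule proved to have both properties. In the Gaussian simple linear model with known variance, both properties hold exactly for the slope and for forecasts away from the regressor mean. In the limit problem, no bagging by additive noise dominates thresholding, and our rule maximizes a weighted risk reduction among all rules that do.

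*Key Words:* Local monotonicity, Bagging, Admissibility, Positive normal mean, Asymptotic mean squared error.

*JEL Classification:* C13; C14; C44; C53.

## 1 Introduction

Economic theory often fixes the sign of a regression slope. The simplest way to use this information is to set a wrongly signed estimate to zero, as Campbell and Thompson (2008) do in forecasting stock returns. Gordon and Hall (2009) smooth this threshold by bagging, whose local asymptotic analysis goes back to Bühlmann and Yu (2002). Lee, Tu and Ullah (2014), henceforth LTU, carry the method to local slopes in nonparametric (NP) and semiparametric (SP) regressions. Hillebrand, Lee and Medeiros (2014) and Lee, Tu and Ullah (2015) study related constraints.

The main result of LTU, given for three models in their Theorems 3, 5 and 7, is the limit law of the bagged slope when the true slope lies $b$ standard errors above its bound. They find numerically that bagging lowers the asymptotic mean squared error (AMSE) when $b>0.392$. At the bound it raises the AMSE. Since $b$ cannot be estimated consistently, a user cannot tell which case applies. One would like an estimator that beats thresholding for all $b\ge0$ and that cannot itself be uniformly improved.

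This is an old question in decision theory. In the limit one observes $Y\sim N(b,1)$ with $b\ge0$, and thresholding becomes the maximum likelihood estimator $Y^+=\max(Y,0)$. The rule of Katz (1961) is admissible and minimax, but its risk at zero is twice that of $Y^+$. The complete class theorem of Sacks (1963) shows that $Y^+$ is inadmissible. Admissible improvements exist by general theory; see Kempthorne (1988) for a general approach to such problems.

The closest earlier work is Shao and Strawderman (1996). They gave the first explicit estimators that dominate $Y^+$ and conjectured, without proof, that some members of their class are admissible. Marchand and Strawderman (2004) and van Eeden (2006) survey the subject. Later minimax Bayes rules, such as those of Marchand and Nicoleris (2018), are shown to dominate the unconstrained estimator $Y$. We know of no explicit rule that has been proved both to dominate $Y^+$ and to be admissible.

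We make three contributions. First, we exhibit such a rule. It is the posterior mean under a prior with three atoms and a flat tail. Second, we show that no bagging by additive noise dominates thresholding, that the bagged limit of LTU is inadmissible, and that our rule attains a sharp bound on the weighted gain of any dominating rule. Third, we apply the rule to regression. Under the hypotheses of LTU, it extends the range of improvement from $b>0.392$ to all $b\ge0$.

The dominance proof uses two short tables computed from values of the normal density and distribution function. All quadrature, interpolation and tail errors are bounded analytically.

Section 2 defines the estimators and Section 3 treats the limit problem. Sections 4 and 5 give the parametric and the NP and SP results. Section 6 closes the paper, and the proofs and lemmas are in the Appendix.

## 2 Estimation with Constraints

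Fix a point $x$. Let $\tilde m(x)$ and $\tilde\beta(x)$ be unconstrained estimators of the regression function $m(x)$ and its slope $\beta(x)$. They may come from ordinary least squares, local linear least squares, or the two-step SP method in LTU. The constraint is $\beta(x)\ge\beta_1(x)$ with $\beta_1(x)$ known, and monotonicity is the case $\beta_1(x)=0$. We write $Z$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $y^-=\max(-y,0)$.

### 2.1 Thresholding and Bagging

The constrained estimator and its bagged version are
$$\bar\beta(x)=\max\{\tilde\beta(x),\beta_1(x)\},\qquad \hat\beta(x)=E^*\bar\beta^*(x),$$
where $E^*$ is the bootstrap average. In LTU their standardized errors converge to $(Z+b)^+-b$ and $g_B(Z+b)-b$, with
$$g_B(y)=E(y+Z)^+=y\Phi(y)+\varphi(y).$$

### 2.2 Reweighting

The rule $g_B$ moves the negative part of the limiting bootstrap law $N(y,1)$ to zero and takes the mean. We instead reweight that law by the measure
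$$\Lambda=\delta_0+0.796\,\delta_2+0.515\,\delta_{3.5}+0.457\,\mathrm{Leb}|_{[4,\infty)}, \tag{1}$$
where $\delta_c$ is the unit mass at $c$. The normalizing constant and the mean are
$$f(y)=\varphi(y)+0.796\,\varphi(y-2)+0.515\,\varphi(y-3.5)+0.457\,\Phi(y-4), \tag{2}$$
$$\psi(y)=y+\frac{f'(y)}{f(y)}=\frac{1.592\,\varphi(y-2)+1.8025\,\varphi(y-3.5)+0.457\,[\varphi(y-4)+y\Phi(y-4)]}{f(y)}. \tag{3}$$

Given a standard error $\hat s_n$ of $\tilde\beta(x)$, define
$$\check\beta(x)=\beta_1(x)+\hat s_n\,\psi\!\left(\frac{\tilde\beta(x)-\beta_1(x)}{\hat s_n}\right), \tag{4}$$
with $\check\beta(x)=\bar\beta(x)$ if $\hat s_n=0$. This estimator satisfies the constraint because $\psi>0$.

For a coefficient $\hat c_n$, the corresponding forecasts are
$$\bar m(x)=\tilde m(x)+\hat c_n[\bar\beta(x)-\tilde\beta(x)],\qquad \check m(x)=\tilde m(x)+\hat c_n[\check\beta(x)-\tilde\beta(x)]. \tag{5}$$
The constrained linear and NP forecasts of LTU take $\hat c_n=x-\bar x_n$ and $\hat c_n=x-\bar x(x)$. Here $\bar x_n$ and $\bar x(x)$ are the ordinary and the kernel-weighted means of the regressor.

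## 3 Sampling Properties in the Normal Limit

Let $Y\sim N(b,1)$ and $R(b,g)=E[g(Y)-b]^2$. Competing rules may be randomized. The risk of thresholding is
$$R_0(b)=\Phi(b)-b\varphi(b)+b^2\Phi(-b).$$
Since $R_0'(b)=2b\Phi(-b)$, it increases from $1/2$ to $1$ on $[0,\infty)$. Put $\Delta(b)=R(b,\psi)-R_0(b)$.

### 3.1 Reweighted Rule

**Theorem 1.** The rule $\psi$ in (3) has the following properties.

1. $R(b,\psi)<R_0(b)$ for every $b\ge0$. More precisely, $\Delta(b)<-10^{-4}$ on $[0,8]$, and $\Delta(b)\le-0.009\,e^{-(b-4)^2/4}$ for $b\ge8$.
2. It is admissible: if $R(b,g)\le R(b,\psi)$ for all $b\ge0$, then $g(Y)=\psi(Y)$ almost surely.
3. Suppose that we also observe $X\sim N(\eta,1)$, independent of $Y$, with $\eta\in\mathbb R$ unknown. For any matrix $A$ with two columns, $A(X,\psi(Y))'$ is admissible for $A(\eta,b)'$ under squared Euclidean loss.

**Remark 1(a).** The reduction in risk is about 4.7% at $b=0.5$ and 3.4% at $b=1$; see Table 2. The minimax risk in this problem is one (Katz, 1961), so $\psi$ is also minimax.

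**Remark 1(b).** Thresholding can be written as $y+f_0'(y)/f_0(y)$ with $f_0(y)=\varphi(\min(y,0))$, which is flat on $[0,\infty)$. The constants in (1) were tuned so that $f$ is nearly flat there and the local maxima of $\Delta$ are negative. The use of separated atoms is suggested by the discrete least favorable priors of related problems (Casella and Strawderman, 1981; Bickel, 1983). The new content of the theorem is part 1. Parts 2 and 3 use the standard method of Blyth (1951), with cutoffs as in Brown and Hwang (1982). □

### 3.2 Bagged Rules and the Attainable Gain

**Theorem 2.**

1. If $R(b,g)\le R_0(b)$ for all $b\ge0$, then
$$\int[R_0(b)-R(b,g)]\,\Lambda(db)\le\int[R_0(b)-R(b,\psi)]\,\Lambda(db)<0.008 .$$
2. Let $W$ be an integrable random variable that is not almost surely zero, and let $g_W(y)=E(y+W)^+$. Then $R(b,g_W)>R_0(b)$ for some $b\ge0$.
3. The bagged rule $g_B$ is inadmissible.
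4. No rule has risk at most $\min\{R_0(b),R(b,g_B)\}$ for all $b\ge0$.

**Remark 2(a).** By part 1, any rule that is never worse than thresholding gains less than $0.008$ at $b=0$ and less than $0.011$ at $b=2$. Small gains at these points are therefore unavoidable. Our rule does not dominate bagging, and by part 4 no uniform improvement on thresholding can.

**Remark 2(b).** Part 2 covers normal $W$ of any variance, as arises when the resample size is changed by a fixed factor. Giving $W$ an atom at zero covers convex combinations of bagging and thresholding. □

## 4 Sampling Properties of Parametric Estimators

With Gaussian errors of known variance the conclusions are exact.

**Theorem 3.** Let $y_t=\alpha+\beta x_t+e_t$, $t=1,\dots,n$, with $\alpha\in\mathbb R$ and $\beta\ge\beta_1$. Suppose that the $x_t$ are fixed and not all equal, and that the $e_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma$ known. In (4) and (5), use least squares, $\hat s_n^2=s_n^2=\sigma^2/\sum_t(x_t-\bar x_n)^2$ and $\hat c_n=x-\bar x_n$. Put $b=(\beta-\beta_1)/s_n$. Then

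1. $MSE(\check\beta)-MSE(\bar\beta)=s_n^2\Delta(b)<0$.
2. $MSE(\check m(x))-MSE(\bar m(x))=(x-\bar x_n)^2s_n^2\Delta(b)$, which is negative for $x\ne\bar x_n$.
3. Both $\check\beta$ and $\check m(x)$ are admissible among all estimators under squared error. So is the vector of forecasts at finitely many points, under the sum of squared errors.

**Remark 3.** With two design points, this gives an explicit admissible estimator of two ordered normal means, with known common variance, that dominates their maximum likelihood estimator. □

## 5 Sampling Properties of Nonparametric and Semiparametric Estimators

Let $s_n>0$ be the asymptotic standard error of $\tilde\beta(x)$, written $\sigma_\beta(x)/\gamma_1(n,h)$ in LTU. By AMSE we mean the second moment of the limit law of the standardized error.

**Theorem 4.** Suppose that $\beta(x)\ge\beta_1(x)$ and
$$\frac{\tilde\beta(x)-\beta(x)}{s_n}\xrightarrow{d}Z,\qquad \frac{\beta(x)-\beta_1(x)}{s_n}\to b\in[0,\infty),\qquad \frac{\hat s_n}{s_n}\xrightarrow{p}1 . \tag{6}$$

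1. $[\check\beta(x)-\beta(x)]/s_n\xrightarrow{d}\psi(Z+b)-b$, and
$$AMSE(\check\beta(x))=R(b,\psi)<R_0(b)=AMSE(\bar\beta(x))<1=AMSE(\tilde\beta(x)).$$
2. Suppose that another estimator has standardized limit $g(Z+b)-b$ for every $b\ge0$, with $g$ not depending on $b$. If its AMSE never exceeds that of $\check\beta(x)$, then $g=\psi$ almost everywhere.
3. If $[\tilde\beta(x)-\beta(x)]^2/s_n^2$ and $\hat s_n^2/s_n^2$ are uniformly integrable, then
$$MSE(\check\beta(x))/MSE(\bar\beta(x))\to R(b,\psi)/R_0(b)<1 .$$
4. If (6) holds with $b=\infty$ instead, then $\check\beta(x)-\tilde\beta(x)=o_p(s_n)$.

Suppose in addition to (6) that $[\tilde m(x)-m(x)]/\tau_n\xrightarrow{d}Z_1$ jointly with the first limit in (6). Let $(Z_1,Z)$ be standard bivariate normal with correlation $r$, and let $\hat c_ns_n/\tau_n\xrightarrow{p}r$. Then

5. $[\check m(x)-m(x)]/\tau_n\xrightarrow{d}Z_1-rZ+r[\psi(Z+b)-b]$. If $r\ne0$,
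$$AMSE(\check m(x))=1-r^2+r^2R(b,\psi)<1-r^2+r^2R_0(b)=AMSE(\bar m(x)).$$

**Remark 4(a).** Parts 1 and 2 need nothing beyond the hypotheses of Theorems 3, 5 and 7 of LTU with a valid constraint. Those hypotheses include the first two conditions in (6) and bootstrap consistency for $\tilde\beta(x)$. Bootstrap consistency implies convergence in probability of the standardized bootstrap quartiles. Hence the bootstrap interquartile range divided by $2\Phi^{-1}(3/4)$ satisfies the third condition.

**Remark 4(b).** LTU do not derive the law of the constrained forecast under local drift. Part 5 does so when $\hat c_n$ estimates the regression coefficient of $\tilde m(x)$ on $\tilde\beta(x)$. For a local linear fit at an interior point with a symmetric kernel, $r=0$ under the usual conditions, and there is no first-order gain. At an endpoint of the design, with a uniform kernel, i.i.d. data and undersmoothing, $r^2=3/4$ and LTU's choice $\hat c_n=x-\bar x(x)$ qualifies.

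**Remark 4(c).** As in LTU, the constraint and the results are pointwise in $x$. Part 2 compares ways of using a given slope estimator. It does not compare kernels or bandwidths. □

## 6 Conclusions

A single explicit function of the $t$-ratio has smaller AMSE than hard thresholding at every finite local drift for which the constraint is true, and it is admissible in the limit problem. It thus provides an explicit admissible improvement on the maximum likelihood estimator of a positive normal mean. The gains are modest, as Theorem 2 shows they must be at the atoms of the prior. We have not treated admissibility under several simultaneous constraints, or exact results with unknown variance.

## Appendix

Throughout, $E_b$ denotes expectation under $Y\sim N(b,1)$, for any real $b$. Let
$$u(y)=\psi(y)-y^+,\qquad v=\psi',\qquad G(y)=u(y)^2+2y^-u(y),\qquad B(b)=E_bu(Y).$$
We have $G\ge0$ because $u>0$ on $(-\infty,0]$. By Lemma 1, $u$ is bounded and Lipschitz. Expanding the square and using the identity of Stein (1981) gives
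$$\Delta(b)=E_b[u^2+2u\,(Y^+-b)]=E_bG+2B'(b)=E_b[G+2u']. \tag{7}$$

### A Proof of Main Theorems

**Proof of Theorem 1.** (1) We treat two ranges of $b$.

*(i) The range $0\le b\le8$.* Let $d_i$ be the approximation to $\Delta(i/2)$ in Table 2. Let $d_i^{(2)}$ and $d_i^{(4)}$ be its central second and fourth differences. By Lemma 2, $|\Delta(i/2)-d_i|\le8\times10^{-5}$ for $-2\le i\le18$.

Write $b=(i+p)/2$ with $0\le i\le15$ and $0\le p\le1$, and put $q=1-p$. The polynomial of degree at most five through $d_{i-2},\dots,d_{i+3}$ is, in Everett's form,
$$P(b)=qd_i+pd_{i+1}-a_2(q)d_i^{(2)}-a_2(p)d_{i+1}^{(2)}+a_4(q)d_i^{(4)}+a_4(p)d_{i+1}^{(4)},$$
where
$$a_2(p)=\frac{p(1-p^2)}6,\qquad a_4(p)=\frac{p(1-p^2)(4-p^2)}{120}.$$
On $[0,1]$ these functions are nonnegative, with maxima at $p^2=1/3$ and $p^2=(15-\sqrt{145})/10$. This gives $a_2<0.065$ and $a_4<0.012$. Therefore $P(b)\le U_i$, where
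$$U_i=\max(d_i,d_{i+1})+0.065\big[(d_i^{(2)})^-+(d_{i+1}^{(2)})^-\big]+0.012\big[(d_i^{(4)})^++(d_{i+1}^{(4)})^+\big]. \tag{8}$$
Table 2 shows that $U_i\le-84\times10^{-5}$ for every $i$.

Replacing the $d_j$ by the exact values $\Delta(j/2)$ changes $P(b)$ by at most
$$(1+2\cdot4\cdot0.065+2\cdot16\cdot0.012)\times8\times10^{-5}<16\times10^{-5}.$$
On the central cell, the product of the distances from $b$ to the six nodes is at most $(\tfrac14\cdot\tfrac34\cdot\tfrac54)^2$. By Lemma 3(b), the interpolation remainder is thus at most
$$\frac{7.1}{720}\left(\frac{15}{64}\right)^2<55\times10^{-5}.$$
Hence $\Delta(b)\le(-84+16+55)\times10^{-5}<-10^{-4}$.

*(ii) The range $b\ge8$.* We bound the last integrand in (7). For $y<0$, Lemma 1 gives
$$G+2u'\le0.22^2+0.22/e+2.6<3 .$$
For $y>0$ it gives $G+2u'\le0.35^2+0.6<3$.

For $y>0$ we also have $u=f'/f$, so $G+2u'=2f''/f-u^2\le2f''/f$. Lemma 1(d) gives $f>0.43$ there. For $y\ge6$,
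$$f(y)\le0.457+0.515\varphi(2.5)+0.796\varphi(4)+\varphi(6)<0.47 .$$
Lemma 4 then yields, for $t\ge0$,
$$(G+2u')(4+t)\le\varphi(t)\,[0.187-0.85(t-2)^+].$$

Put $T=b-4\ge4$. The product $\varphi(t)\varphi(t-T)$ equals $e^{-T^2/4}/(2\sqrt\pi)$ times the density of $S\sim N(T/2,1/2)$. Extending the integral of the positive term to all $t$, we obtain
$$\Delta(b)\le3\Phi(-T)+\frac{e^{-T^2/4}}{2\sqrt\pi}\big[0.187-0.85\,E(S-2)^+\big].$$
Since $T/2\ge2$, we have $E(S-2)^+\ge1/(2\sqrt\pi)>0.282$. So the second term is at most $-0.0148\,e^{-T^2/4}$. The first term is at most
$$\frac{3\varphi(T)}{T}\le\frac{3e^{-4}}{4\sqrt{2\pi}}\,e^{-T^2/4}<0.0055\,e^{-T^2/4}.$$
This proves part 1.

(2) and (3). Use the notation of Lemma 5. Suppose that the risk of a rule $g$ nowhere exceeds that of $Ag_\infty$. By the parallelogram law, the risk of $(g+Ag_\infty)/2$ is smaller than that of $Ag_\infty$ by at least $\frac14E_\xi|g-Ag_\infty|^2$. Lemma 5 gives
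$$\frac14\int\chi_k^2(\xi)\,E_\xi|g-Ag_\infty|^2\,\Pi(d\xi)\le\|A\|^2\varepsilon_k\to0 .$$
Since $\chi_k\uparrow1$, the expectation vanishes for some $\xi$. All the sampling laws are equivalent, so $g=Ag_\infty$ almost surely. □

**Proof of Theorem 2.** (1) Lemma 5 in dimension one and Theorem 1(1) give
$$\int\chi_k^2\,[R_0-R(\cdot,g)]\,d\Lambda\le-\int\chi_k^2\,\Delta\,d\Lambda+\varepsilon_k\le-\int\Delta\,d\Lambda+\varepsilon_k .$$
Now use monotone convergence and Lemma 3(a).

(2) As $y\to\infty$, $g_W(y)-y\to EW$. If $EW\ne0$, Fatou's lemma gives
$$\liminf_{b\to\infty}R(b,g_W)\ge1+(EW)^2>\sup_{b\ge0}R_0(b).$$
If $EW=0$, Jensen's inequality gives $g_W(y)\ge y^+$. The inequality is strict near zero, because $g_W$ is continuous and $g_W(0)=EW^+>0$. Hence $R(0,g_W)>R_0(0)$.

(3) We use the following result of Sacks (1963). Every admissible rule in this problem equals $L'/L$ almost everywhere, where $L(y)=\int e^{\mu y}\nu(d\mu)$ is finite for all $y$ and $\nu$ is a nonzero measure on $[0,\infty)$.

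Suppose that $g_B=L'/L$. Since $g_B>0$, $\nu$ charges a compact subset of $(0,\infty)$. Thus $L'(y)\ge ce^{Cy}$ for $y\le0$ and some $c,C>0$. But $L'(y)=g_B(y)L(y)\le L(0)\varphi(y)$ for $y\le0$. These bounds contradict each other as $y\to-\infty$.

(4) The function $g_B(y)-y=E(y+Z)^-$ has derivative $-\Phi(-y)$. Stein's identity and Jensen's inequality give
$$R(2,g_B)\le1+E[(2+\sqrt2Z)^-]^2-2\Phi(-\sqrt2)=1+4\Phi(-\sqrt2)-2\sqrt2\,\varphi(\sqrt2)<0.9 .$$
Since $R_0(2)>0.96$, a rule as in part 4 would have weighted gain above $0.796\times0.06$. This contradicts part 1. □

**Proof of Theorem 3.** The statistics $X=\sqrt n\,\bar y_n/\sigma$ and $Y=(\tilde\beta-\beta_1)/s_n$ are jointly sufficient, independent and normal with unit variances. Their means $(\eta,b)$ range over $\mathbb R\times[0,\infty)$. We have
$$\check\beta-\beta=s_n[\psi(Y)-b],\qquad \check m(x)-m(x)=\frac{\sigma}{\sqrt n}(X-\eta)+(x-\bar x_n)s_n[\psi(Y)-b].$$
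The same formulas hold for $\bar\beta$ and $\bar m(x)$ with $Y^+$ in place of $\psi(Y)$. Parts 1 and 2 follow from independence and Theorem 1(1).

Each target in part 3 is a known affine function of $(\eta,b)$. By sufficiency, any estimator has the same risk as a randomized rule based on $(X,Y)$. So Theorem 1(3) applies. □

**Proof of Theorem 4.** Let $t_n=[\tilde\beta(x)-\beta_1(x)]/\hat s_n$. By (6), $t_n\xrightarrow{d}Z+b$. The limit laws of $\check\beta(x)$ and $\bar\beta(x)$ follow from the continuous mapping theorem. Parts 1 and 2 are then consequences of Theorem 1.

For part 3, the constraint and Lemma 1(c) give
$$|\bar\beta(x)-\beta(x)|\le|\tilde\beta(x)-\beta(x)|,\qquad|\check\beta(x)-\bar\beta(x)|\le0.35\,\hat s_n .$$
Both squared standardized errors are therefore uniformly integrable, and their means converge.

In part 4, $t_n\xrightarrow{p}\infty$, and $\psi(t)-t\to0$ as $t\to\infty$ by Lemma 1(a).

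For part 5, the limit follows from (5) and joint convergence. The variable $Z_1-rZ$ is independent of $Z$, with mean zero and variance $1-r^2$. This gives the AMSE of $\check m(x)$, and the same argument applies to $\bar m(x)$. □

### B Lemmas

Let $M(z)=\int e^{\mu z-\mu^2/2}\Lambda(d\mu)$. This function is entire, $f=\varphi M$, and $\psi=M'/M$. The posterior of $\mu$ given $y$ has cumulant generating function $s\mapsto\log[M(y+s)/M(y)]$. Thus $\psi(y)$, $v(y)$ and $v''(y)$ are its mean, variance and fourth cumulant.

**Lemma 1.**

(a) $0<u(y)\le0.22e^{2y}$ for $y\le0$, and $|u(y)|<3\times10^{-6}$ for $y\ge9$. Also, $u$ decays faster than exponentially as $y\to\infty$.

(b) $0<v<1.3$.

(c) $|u|\le0.35$.

(d) $f>0.43$ on $[0,\infty)$.

**Proof of Lemma 1.** (a) On the real line $M\ge1$, and $\Lambda$ has no mass in $(0,2)$. For $y\le0$ this gives $u(y)\le M'(y)\le e^{2y}M'(0)$, where
$$M'(0)=1.592e^{-2}+1.8025e^{-49/8}+0.457e^{-8}<0.22 .$$
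For $y\ge9$ we have $u=f'/f$ and $f>0.45$. The four terms of $f'$ decrease in modulus there at a Gaussian rate, and their moduli sum to less than $10^{-6}$ at $y=9$.

(b) By (a) and Table 1, $\psi$ increases by less than $0.578$ on every cell $[j/2,(j+1)/2]$. The largest increase is on $[1,1.5]$.

Suppose that $V=\sup v\ge1.3$. Since $v$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$, the supremum is attained at some $y_0$. A fourth central moment is at least the squared variance, so $v''\ge-2v^2\ge-2V^2$. Hence
$$v(y_0+s)\ge(V-V^2s^2)^+ .$$
The right side is nonincreasing in $|s|$. On the cell containing $y_0$, $\psi$ therefore increases by at least $\int_0^{1/2}(V-V^2s^2)^+ds$.

This integral equals $V/2-V^2/24$ for $V\le4$ and $\frac23\sqrt V$ for $V\ge4$. It is increasing in $V$ and exceeds $0.579$ at $V=1.3$, a contradiction.

(c) For $y\le0$ use (a). For $y>0$ we have $u'=v-1<0.3$. On the cell $[j/2,(j+1)/2]$ this gives
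$$u((j+1)/2)-0.15\le u(y)\le u(j/2)+0.15 .$$
At all nodes $|u|<0.2$.

(d) We have $f(j/2)>0.44$ for all $j\ge0$. This follows from Table 1 for $j\le11$, and from $f\ge0.457\Phi(2)$ for $j\ge12$. Since $(\log f)''=v-1<0.3$, comparison with the chord on each cell gives $f\ge0.44e^{-0.3/32}>0.43$. □

**Lemma 2.** For $b\ge-1$, let
$$\tilde R(b)=\frac12\sum_{j\in\mathbb Z}[\psi(j/2)-b]^2\,\varphi(j/2-b). \tag{9}$$
Then $|R(b,\psi)-\tilde R(b)|<6\times10^{-5}$. The entries of Table 2 satisfy $|\Delta(i/2)-d_i|\le8\times10^{-5}$, and $B(4)<0.00413$.

**Proof of Lemma 2.** We first continue $\psi$ to the strip $|\operatorname{Im}z|\le1.2$. Fix real $y$ and $|t|\le1.2$. Let $N=\mu-\psi(y)$ under the posterior given $y$, and put $c=Ee^{\mathrm itN}$.

The function $w\mapsto\cos\sqrt{\min(w,\pi^2)}$ is convex, nonincreasing and at most $\cos\sqrt w$. Jensen's inequality and Lemma 1(b) give
$$|c|\ge E\cos(tN)\ge\cos(1.2\sqrt{1.3})>0 .$$
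Since $|M(y+\mathrm it)|=|c|M(y)$, the function $\psi$ is analytic in the strip. By the Cauchy–Schwarz inequality,
$$|\psi(y+\mathrm it)-\psi(y)|=\frac{|E[N(e^{\mathrm itN}-c)]|}{|c|}\le\frac{\sqrt{1.3(1-|c|^2)}}{|c|}\le\sqrt{1.3}\,\tan(1.2\sqrt{1.3})<5.56 .$$

We next use Theorem 5.1 of Trefethen and Weideman (2014). Suppose that $w$ is analytic in $|\operatorname{Im}z|<a$, tends to zero uniformly there as $|z|\to\infty$, and satisfies $\int|w(y+\mathrm it)|dy\le K$ for $|t|<a$. Then for every $\ell>0$,
$$\Big|\ell\sum_jw(j\ell)-\int w\Big|\le\frac{2K}{e^{2\pi a/\ell}-1}.$$

Take $w(z)=[\psi(z)-b]^2\varphi(z-b)$, $a=1.2$ and $\ell=1/2$. For $b\ge-1$ we have $R_0(b)<1.25$, so $\sqrt{R(b,\psi)}<1.47$ by Lemma 1(c). Also $|\varphi(y+\mathrm it)|=e^{t^2/2}\varphi(y)$. We may therefore take
$$K=e^{0.72}(1.47+5.56)^2<102 .$$
Since $e^{4.8\pi}-1>3.5\times10^6$, the first claim follows. The second follows because $d_i$ is within $2\times10^{-5}$ of $\tilde R(i/2)-R_0(i/2)$; see the note to Table 2.

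Finally take $w(z)=[\psi(z)-4]\varphi(z-4)$. Here $K=14.5$ suffices, so the quadrature error is below $10^{-5}$. The quadrature sum is $0.00411$ to five decimals. As $E_4Y^+\ge4$, we get $B(4)\le E_4\psi(Y)-4<0.00413$. □

**Lemma 3.** (a) $\int u^2f\,dy=-\int\Delta\,d\Lambda<0.008$. (b) $|\Delta^{(6)}(b)|<7.1$ for all real $b$.

**Proof of Lemma 3.** (a) By (7), $\Delta(b)=E_b[-u^2+2u\,(\psi-b)]$. For each $y$,
$$\int[\psi(y)-b]\,\varphi(y-b)\,\Lambda(db)=0 .$$
The equality follows from Fubini's theorem, which applies because $\int|u|\sqrt v\,f\,dy<\infty$.

Since $G\ge0$ and $B(b)\to0$ as $b\to\infty$, (7) also gives $-\int_4^\infty\Delta\,db\le2B(4)$. By Lemma 2 and Table 2,
$$-\int\Delta\,d\Lambda\le(135+0.796\cdot222+0.515\cdot207+0.914\cdot413)\times10^{-5}<0.008 .$$

(b) Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. Part (a) and Lemma 1 give
$$\|u\|^2\le\frac{0.22^2}{4}+\frac{0.008}{0.43}<0.176^2,\qquad\|G\|\le0.35\cdot0.176+\frac{0.44}{\sqrt{32}}<0.14 .$$
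By Plancherel's theorem, $\|\varphi^{(k)}\|^2=\Gamma(k+\frac12)/(2\pi)$. Thus $\|\varphi^{(6)}\|<6.77$ and $\|\varphi^{(7)}\|<17.26$. By (7), $\Delta^{(6)}=G*\varphi^{(6)}+2u*\varphi^{(7)}$, where $*$ is convolution. Hence
$$|\Delta^{(6)}|\le0.14\cdot6.77+2\cdot0.176\cdot17.26<7.1 . \qquad\square$$

**Lemma 4.** For $t\ge0$, $f''(4+t)\le\varphi(t)[0.04-0.2(t-2)^+]$.

**Proof of Lemma 4.** Write $f''(4+t)=\varphi(t)Q(t)$, where
$$Q(t)=-0.457t+0.515\,q_{1/2}(t)+0.796\,q_2(t)+q_4(t),\qquad q_s(t)=[(t+s)^2-1]e^{-st-s^2/2}.$$
At $t=0,0.5,\dots,3$, the values of $Q$ to three decimals are
$$-0.013,\quad-0.020,\quad0.004,\quad0.019,\quad-0.007,\quad-0.087,\quad-0.224 .$$
So $Q(t)+0.2(t-2)^+\le0.02$ at these nodes.

For $t\ge0$ we have $q_4''>0$ and
$$q_{1/2}''(t)=\tfrac14(t-\tfrac12)(t-\tfrac{13}2)e^{-t/2-1/8}\ge-\tfrac32(t-\tfrac12)^+e^{-t/2-1/8}\ge-3e^{-11/8},$$
$$q_2''(t)=[4(t+1)^2-6]e^{-2t-2}\ge-2e^{-2}.$$
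Hence $Q''\ge-0.64$, and on each cell $Q$ exceeds its chord by at most $0.64/32=0.02$. This proves the claim on $[0,3]$.

For $t\ge3$, both $q_2$ and $q_4$ decrease, and
$$q_{1/2}'(t)=\big[\tfrac52-\tfrac12(t-\tfrac32)^2\big]e^{-t/2-1/8}\le\tfrac52e^{-13/8}<0.493 .$$
Thus $Q'<-0.2$ there, which extends the bound to all $t\ge3$. □

**Lemma 5.** In dimension one, let $\xi=b$, $\Pi=\Lambda$ and $g_\infty=\psi(Y)$. In dimension two, let $\xi=(\eta,b)'$, $\Pi=\mathrm{Leb}\otimes\Lambda$ and $g_\infty=(X,\psi(Y))'$. For $k\ge2$ put
$$\chi_k(\xi)=\big[1-\log(1+|\xi|)/\log k\big]^+ .$$
There are numbers $\varepsilon_k\to0$ such that, for every conformable matrix $A$ and every rule $g$,
$$\int\chi_k^2\,\big[E_\xi|Ag_\infty-A\xi|^2-E_\xi|g-A\xi|^2\big]\,d\Pi\le\|A\|^2\varepsilon_k .$$

**Proof of Lemma 5.** Let $g_k$ be the posterior mean under the finite prior $\chi_k^2\Pi$, and put
$$\varepsilon_k=\int\chi_k^2\,E_\xi|g_k-g_\infty|^2\,d\Pi .$$
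The stated inequality holds because $Ag_k$ is the Bayes rule for $A\xi$. It remains to show that $\varepsilon_k\to0$.

Given the data $D$, let $\xi$ and $\zeta$ be independent draws from the posterior under $\Pi$. Then
$$g_k-g_\infty=\frac{E[(\xi-\zeta)(\chi_k^2(\xi)-\chi_k^2(\zeta))\mid D]}{2E[\chi_k^2(\xi)\mid D]} .$$
Factoring the difference of squares and applying the Cauchy–Schwarz inequality gives
$$|g_k-g_\infty|^2\,E[\chi_k^2(\xi)\mid D]\le E\big[|\xi-\zeta|^2(\chi_k(\xi)-\chi_k(\zeta))^2\mid D\big].$$
If $|\xi|\le|\zeta|$, then
$$|\chi_k(\xi)-\chi_k(\zeta)|\le\frac{|\xi-\zeta|\,1_{\{|\xi|<k\}}}{(1+|\xi|)\log k}.$$
Integrate against the marginal measure of $D$ and use the symmetry of $(\xi,\zeta)$ to obtain
$$\varepsilon_k\le\frac{2}{(\log k)^2}\int_{|\xi|<k}\frac{E_\xi|\zeta-\xi|^4}{(1+|\xi|)^2}\,\Pi(d\xi).$$
Here $D$ is generated from $\xi$, and $\zeta$ is then drawn from the posterior.

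The fourth moment is bounded in $\xi$. Indeed, the $\eta$-coordinate of $\zeta-\xi$ is $N(0,2)$. With $\mu$ denoting the last coordinate of $\zeta$, the $b$-coordinate is
$$[\mu-\psi(Y)]+u(Y)+(Y^+-b).$$
The first term has conditional moment generating function at most $e^{0.65s^2}$, by Lemma 1(b). The second is bounded, and $|Y^+-b|\le|Y-b|$.

Finally, $\Pi\{|\xi|\le\rho\}=O(1+\rho^2)$, so the last integral is $O(\log k)$. Thus $\varepsilon_k=O(1/\log k)$. □

## Tables

**Table 1: Values of $u(y)=\psi(y)-y^+$ and $f(y)$, from (2) and (3)**

| $y$ | $10^5u$ | $y$ | $10^5u$ | $f$ | $y$ | $10^5u$ |
|---:|---:|---:|---:|---:|---:|---:|
| −5.0 | 1 | 0.0 | 19799 | 0.4424 | 6.0 | 369 |
| −4.5 | 3 | 0.5 | −3091 | 0.4576 | 6.5 | 242 |
| −4.0 | 7 | 1.0 | −5576 | 0.4442 | 7.0 | 98 |
| −3.5 | 20 | 1.5 | 2150 | 0.4404 | 7.5 | 27 |
| −3.0 | 53 | 2.0 | 3732 | 0.4486 | 8.0 | 5 |
| −2.5 | 145 | 2.5 | −31 | 0.4529 | 8.5 | 1 |
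| −2.0 | 394 | 3.0 | −1035 | 0.4509 | | |
| −1.5 | 1069 | 3.5 | 709 | 0.4504 | | |
| −1.0 | 2886 | 4.0 | 1142 | 0.4529 | | |
| −0.5 | 7690 | 4.5 | 292 | 0.4546 | | |
| | | 5.0 | −14 | 0.4547 | | |
| | | 5.5 | 252 | 0.4550 | | |

Note: Entries are rounded to the last digit shown. At all other multiples of $1/2$, $10^5u$ rounds to zero by Lemma 1(a).

**Table 2: Risk differences $d_i\approx\tilde R(i/2)-R_0(i/2)$ and the bounds (8), in units of $10^{-5}$**

| $b=i/2$ | $d_i$ | $d_i^{(2)}$ | $d_i^{(4)}$ | $U_i$ (rounded up) |
|---:|---:|---:|---:|---:|
| −1.0 | 7675 | | | |
| −0.5 | 4356 | −1164 | | |
| 0.0 | −127 | 1809 | −1875 | −127 |
| 0.5 | −2801 | 2907 | −2736 | −2568 |
| 1.0 | −2568 | 1269 | −281 | −1003 |
| 1.5 | −1066 | −650 | 1723 | −84 |
| 2.0 | −214 | −846 | 948 | −135 |
| 2.5 | −208 | −94 | −473 | −201 |
| 3.0 | −296 | 185 | −494 | −195 |
| 3.5 | −199 | −30 | 134 | −118 |
| 4.0 | −132 | −111 | 202 | −122 |
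| 4.5 | −176 | 10 | −73 | −176 |
| 5.0 | −210 | 58 | −111 | −185 |
| 5.5 | −186 | −5 | 30 | −162 |
| 6.0 | −167 | −38 | 74 | −163 |
| 6.5 | −186 | 3 | −6 | −186 |
| 7.0 | −202 | 38 | −42 | −180 |
| 7.5 | −180 | 31 | −22 | −126 |
| 8.0 | −127 | 2 | 11 | |
| 8.5 | −72 | −16 | | |
| 9.0 | −33 | | | |

Note: The sums (9) were evaluated with seven decimals and then rounded. For example, $\tilde R(0)=0.49873$ against $R_0(0)=0.5$, and $\tilde R(2)=0.95813$ against $R_0(2)=0.96027$. Terms with $|j-i|>12$ contribute less than $10^{-7}$, since $|\psi(y)-b|\le|y-b|+1.35$ for $b\ge-1$. The proofs allow an error of $2\times10^{-5}$ in each $d_i$, which also covers a calculation from the five decimals in Table 1. The differences are exact differences of the listed integers. The two negative values of $b$ serve only as interpolation nodes.
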